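\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Cost{\mathrm{Cost}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Decision-making with many uncertain parameters:\\ the cost of estimating EVPPI for every subset of a fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multilevel Monte Carlo (MLMC) estimator of Giles and Goda computes the expected value of partial perfect information (EVPPI) for one subset of the parameters of a decision model, and must be restarted for each further subset. We determine how much can be saved by sharing model runs between subsets. Consider models with $n$ independent continuous parameters, a fixed number of decisions and bounded payoffs, with no smoothness or margin condition. Fix $k$ and put $L=\log(1/\eps)$. For small $\eps$ and $n\ge L^4$, estimating the EVPPI of every subset of size $k$, each to root-mean-square accuracy $\eps$, takes $\Theta(\eps^{-2}L^{2k})$ model runs in the worst case. The upper bound holds for every $n$ and is attained by a non-adaptive MLMC design. The lower bound holds for all adaptive algorithms, even if they only have to select a nearly best subset. For every $n>k$ we also prove a lower bound of order $\eps^{-2}\min\{n,(L/\log L)^2\}^k$. Only model runs are counted, not the subsequent arithmetic.
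\end{abstract}

\section{Introduction}

A body that funds medical research has to choose among many possible studies, each of which would resolve a few of the uncertain parameters of a decision model. It therefore needs a whole table of EVPPI values. The medical test case of Giles and Goda (2019), for instance, has 19 parameters, and its results for three subsets come from three separate simulations. The same model has 171 pairs of parameters and 3876 subsets of size four.

Let $\xi=(\xi_1,\ldots,\xi_n)$ be uniformly distributed on $[0,1]^n$, let $D$ be a finite set of decisions, and let $f(\xi)=(f_d(\xi))_{d\in D}$ be the vector of payoffs. For $u\subseteq[n]=\{1,\ldots,n\}$ write
\[
F_u(\xi_u)=\EE[f(\xi)\mid \xi_u],\qquad \Phi(y)=\max_{d\in D}y_d .
\]
The EVPPI of the parameters in $u$ is
\[
V(u)=\EE[\Phi(F_u(\xi_u))]-\Phi(\EE[f(\xi)]).
\]
Throughout, $L=\log(1/\eps)$. For a single $u$, Giles and Goda reach root-mean-square error $\eps$ with $O(\eps^{-2}L^2)$ evaluations of $f$, assuming only finite variance. This improves to $O(\eps^{-2})$ under further moment conditions and a margin condition, which makes near-ties between decisions rare. Treating all subsets of size $k$ in turn multiplies the cost by $\binom nk$.

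Our question is how far this multiplier can be reduced. For bounded payoffs and fixed $k$ and $|D|$, we show that $\binom nk\eps^{-2}L^2$ can be replaced by $\eps^{-2}L^{2k}$ for every $n$, and that without further assumptions this order is optimal once $n\ge L^4$. In particular, all $n$ single-parameter values can be obtained within the bound $O(\eps^{-2}L^2)$ that Giles and Goda prove for one of them. For that task, with $n\ge L^4$, both logarithms are necessary.

Reusing model runs is an established aim. Regression estimators of EVPPI (Strong et al., 2014) use one sample for all subsets, but their accuracy depends on the regularity of $F_u$. Replicated designs (Tissot and Prieur, 2015) share runs between Sobol' indices, which are quadratic in $F_u$ and need no inner estimate. For a single scalar conditional mean, logarithmic factors in the optimal cost are studied by Nguyen (2026) and in the preprints of Dewasurendra discussed there.

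The closest work is on tolerant junta testing, which amounts to estimating $\max_{|u|=k}\EE|F_u|$ for a function $f:\{\pm1\}^n\to\{\pm1\}$. De et al.\ (2019) do this with $2^k\,\mathrm{poly}(k,1/\eps)$ evaluations, and Nadimpalli and Patel (2024) and Chen et al.\ (2025) improve the dependence on $k$. Our inner estimator follows an idea of Nadimpalli and Patel: randomly perturbed copies of one point serve many subsets at once, and polynomial extrapolation removes the resulting bias. The lower bounds of Chen and Patel (2023) and of Nadimpalli and Patel concern large $k$. None of these results determines the dependence on $\eps$ for fixed $k$ and continuous parameters.

Section~2 states the result and constructs the estimator, and Section~3 analyses its variance. Section~4 constructs a test case on which no algorithm can do better.

\section{MLMC method}

\subsection{The complexity result}

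We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. A \emph{model} is a measurable function $f:[0,1]^n\to\RR^D$ with $\|f(x)\|\le1$ for all $x$. A \emph{run} returns $f(x)$ at a chosen point $x$. An algorithm may be randomised and may choose each point in the light of earlier results. Its cost is its expected number of runs, maximised over all models. Let $\Cost(n,\eps)$ be the infimum of the cost over algorithms whose outputs satisfy
\[
\EE[(\hat V(u)-V(u))^2]\le\eps^2\qquad\text{for every model and every $u$ with }|u|=k .
\]

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $|D|\ge2$. There are constants $c,C,\eps_0>0$ such that, for $0<\eps<\eps_0$ and $n>k$,
\[
c\,\eps^{-2}\min\{n,(L/\log L)^2\}^k\ \le\ \Cost(n,\eps)\ \le\ C\eps^{-2}L^{2k}.
\]
If also $n\ge L^4$, then $\Cost(n,\eps)\ge c\,\eps^{-2}L^{2k}$.
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. For $k<n\le(L/\log L)^2$ it shows that the bound $O(n^k\eps^{-2}L^2)$ for separate simulations can be improved by at most a factor $O(L^2)$.

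From now on, $\lesssim$ hides constants that depend only on $k$ and $|D|$.

\subsection{MLMC estimator for all subsets}

The term $\Phi(\EE[f])$ is estimated by standard Monte Carlo at cost $O(\eps^{-2})$, so we concentrate on $\EE[\Phi(F_u)]$.

\paragraph{Levels.}
Let $Z$ be standard normal in $\RR^D$, and put
\[
\Phi_h(y)=\EE[\Phi(y+hZ)],\qquad \Psi_h=2\Phi_h-\Phi_{2h}.
\]
Fix an integer $J\ge1$, and let $\eta=2^{-J}$ and $h_j=2^j\eta$. Define
\[
\psi_j=\Psi_{h_j}-\Psi_{2h_j}\quad(0\le j<J),\qquad \psi_J=\Psi_1 .
\]
Since $\Phi$ is 1-Lipschitz,
\begin{equation}\label{eq:tel}
\sum_{j=0}^J\psi_j=\Psi_\eta,\qquad |\Psi_h-\Phi|\le4h\sqrt{|D|}.
\end{equation}
The terms $\EE[\psi_j(F_u)]$ are estimated independently, with $j=0$ the finest level. Splitting a kink into smooth pieces, each estimated without bias, is also the approach of Nguyen (2026) for a scalar mean.

\paragraph{Outer samples.}
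Each level has its own independent uniform variables $x_{i,t,r}$, where $i\in[n]$, $t\in[k]$ and $r\ge1$. We call these the \emph{lists}. Put $q_l=(l+1)2^l$. For $\ell\in\{0,1,\ldots\}^k$ write
\[
|\ell|=\sum_t\ell_t,\qquad \omega_\ell=\prod_t\frac1{\ell_t+1},\qquad
\mathcal R_\ell=\prod_t[q_{\ell_t}],\qquad |\mathcal R_\ell|=\frac{2^{|\ell|}}{\omega_\ell}.
\]
The outer samples for $u=\{i_1<\cdots<i_k\}$ are $X_r=(x_{i_t,t,r_t})_{t\in[k]}$. Let $Q_\ell[\varphi]$ be the average of $\varphi(X_r)$ over $r\in\mathcal R_\ell$. We combine these averages as in sparse grids and multi-index Monte Carlo (Smolyak, 1963; Haji-Ali et al., 2016):
\[
A_m=\sum_{m-k<|\ell|\le m}c_{m,\ell}\,Q_\ell,\qquad c_{m,\ell}=(-1)^{m-|\ell|}\binom{k-1}{m-|\ell|}.
\]

\paragraph{Inner samples.}
We need a randomised extrapolation rule.

\begin{lemma}\label{lem:extra}
For each integer $g\ge0$ there is a random pair $(R,S)$, taking finitely many values, with $|R|=2g+1$, $0<S\le1$, $\EE[RS]=1$ and $\EE[RS^{2a+1}]=0$ for $a=1,\ldots,g$.
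\end{lemma}

\begin{proof}
Let $\kappa=2g+1$ and, for $0\le i\le g$,
\[
s_i=\cos(i\pi/\kappa),\qquad \gamma_i=\frac1{s_i}\prod_{i'\ne i}\frac{s_{i'}^2}{s_{i'}^2-s_i^2}.
\]
Lagrange interpolation gives $\sum_i\gamma_is_i\,p(s_i^2)=p(0)$ whenever $\deg p\le g$. The Chebyshev polynomial $T_\kappa(s)$ has the form $s\,p(s^2)$ with $p(0)=(-1)^g\kappa$, and $T_\kappa(s_i)=(-1)^i$. As $\gamma_i$ has sign $(-1)^{g-i}$, it follows that $\sum_i|\gamma_i|=\kappa$. Take $(R,S)=(\kappa\sgn\gamma_i,s_i)$ with probability $|\gamma_i|/\kappa$.
\end{proof}

A \emph{run of type $\ell$} is generated as follows.
\begin{itemize}
\item For each $t\in[k]$ independently, draw $(R_t,S_t)$ from Lemma~\ref{lem:extra} with $g_t=\lfloor 3J/(\ell_t+1)\rfloor$, and put $p_t=S_t^2/(2k)$.
\item Give each parameter $i$ at most one label, independently of the other parameters. The label $(t,r)$, with $t\in[k]$ and $r\in[q_{\ell_t}]$, has probability $p_t/q_{\ell_t}$.
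\item Set $z_i=x_{i,t,r}$ if $i$ has label $(t,r)$, draw all other $z_i$ afresh from the uniform distribution, and evaluate $f(z)$.
\end{itemize}
Nothing here depends on $u$. Afterwards, for a given $u$ and $r\in\mathcal R_\ell$, the run receives the weight
\[
W_r=\prod_{t=1}^k\frac{R_tS_t\,q_{\ell_t}}{p_t}\,\one\{i_t\text{ has label }(t,r_t)\}.
\]
At most one of the $W_r$ is non-zero. Their common second moment is
\begin{equation}\label{eq:Lambda}
\Lambda_\ell=\prod_t 2k\,(2g_t+1)^2q_{\ell_t}\ \lesssim\ J^{2k}\,2^{|\ell|}\omega_\ell\qquad(|\ell|\le2J),
\end{equation}
because $2g_t+1\le9J/(\ell_t+1)$ in this range.

\paragraph{The estimator.}
Put
\[
m_j=\lceil 2j-\tfrac34\log_2(j+1)\rceil\in[j,2j],\qquad \delta_j^2=\frac{h_j^2}{4\sqrt{j+1}} .
\]
On level $j$, for each $\ell$ with $m_j-k<|\ell|\le m_j$, make a Poisson number of runs of type $\ell$, with mean $N_{j,\ell}=\Lambda_\ell/\delta_j^2$. Let $\mathcal Y_{j,\ell,r}$ be the multiset of vectors $W_rf(z)/N_{j,\ell}$ from those runs with $W_r\neq0$. Define
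\[
U_j(\mathcal Y)=\Big(\prod_{Y\in\mathcal Y}(1+Y\cdot\nabla)\Big)\psi_j(0),
\]
which is an operator form of the Poisson estimator (see Beskos et al., 2006). Our estimator of $\EE[\Phi(F_u)]$ is
\[
\hat Z=\sum_{j=0}^J\hat Z_j,\qquad
\hat Z_j=\sum_{m_j-k<|\ell|\le m_j}\frac{c_{m_j,\ell}}{|\mathcal R_\ell|}\sum_{r\in\mathcal R_\ell}U_j(\mathcal Y_{j,\ell,r}).
\]
All evaluation points can be drawn before the first run, and the same runs serve every subset.

\section{MLMC variance analysis}

\begin{theorem}\label{thm:upper}
The expected number of runs in this design is $\lesssim\eta^{-2}J^{2k}$. For every model and every $u$ with $|u|=k$,
\[
\EE\big[(\hat Z-\EE[\Phi(F_u)])^2\big]\lesssim\eta^2 .
\]
\end{theorem}

Taking $\eta$ comparable to a small multiple of $\eps$ gives the upper bound in Theorem~\ref{thm:main}. Informally, the reasons are these.
\begin{itemize}
\item On the finest level, extrapolation of degree $O(L)$ inflates the inner variance by $L^2$ for each parameter in $u$.
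\item Coarser levels use longer lists. Two runs then rarely share a value outside $u$, so degree $O(L/(\ell_t+1))$ is enough.
\item The Richardson combination $\Psi_h$ cancels the smoothing error at ties, so that $\sum_j\psi_j^2/h_j^2$ is bounded. With the previous point, this makes the sums over levels converge.
\end{itemize}
The proof rests on three lemmas, which treat the inner bias, the outer error and the inner noise.

\begin{lemma}\label{lem:bias}
For a run of type $\ell$ with $|\ell|\le2J$, let $\tilde F_{\ell,r}=\EE[W_rf(z)\mid\text{lists}]$. Then
\[
\EE\|\tilde F_{\ell,r}-F_u(X_r)\|^2\le\beta^2:=(9J)^{2k}\eta^3 .
\]
\end{lemma}

\begin{proof}
Let $\nu_{i,0}$ be Lebesgue measure on $[0,1]$. For $t\ge1$ let $\nu_{i,t}$ be the empirical measure of $x_{i,t,1},\ldots,x_{i,t,q_{\ell_t}}$ minus Lebesgue measure. Given the lists and the $p_t$, the coordinates $z_i$ with $i\notin u$ are independent with laws $\nu_{i,0}+\sum_tp_t\nu_{i,t}$. Expand their product over maps $\pi:[n]\setminus u\to\{0,\ldots,k\}$, and write $a_t=|\pi^{-1}(t)|$. This gives
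\[
\tilde F_{\ell,r}=\sum_\pi b_\pi H_\pi,\qquad
b_\pi=\prod_{t=1}^k\frac{\EE[R_tS_t^{2a_t+1}]}{(2k)^{a_t}},\qquad
H_\pi=\int f(X_r,y)\prod_{i\notin u}\nu_{i,\pi(i)}(dy_i).
\]
The term $\pi=0$ is $F_u(X_r)$. The $H_\pi$ are orthogonal in $L^2$, since the measures $\nu_{i,t}$ with $i\notin u$ and $t\ge1$ are centred and are independent of each other and of $X_r$.

Let $f_T$, $T\subseteq[n]\setminus u$, be the ANOVA components of $f$ in the variables outside $u$, with $\xi_u$ treated as a parameter. Put $\sigma_T^2=\EE\|f_T\|^2$, so that $\sum_T\sigma_T^2\le1$. If $\pi$ has support $T$, then $H_\pi$ is an average of $\prod_tq_{\ell_t}^{a_t}$ orthogonal copies of $f_T$. Hence
\[
b_\pi^2\,\EE\|H_\pi\|^2\le(9J)^{2k}\,k^{-2|T|}\sigma_T^2\prod_t(4q_{\ell_t})^{-a_t}.
\]
If $\pi\ne0$ and $b_\pi\ne0$, then $a_t\ge g_t+1$ for some $t$, by Lemma~\ref{lem:extra}. The last product is then at most $2^{-(\ell_t+1)(g_t+1)}\le2^{-3J}$. There are $k^{|T|}$ maps with support $T$, and summing proves the claim.
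\end{proof}

If $|\ell|=m$, then $\ell_t+1\ge(m+1)/k$ for some $t$. Summing over the other coordinates gives
\begin{equation}\label{eq:omega}
\sum_{|\ell|=m}\omega_\ell\le\frac{k^2(1+\log(m+1))^{k-1}}{m+1}\lesssim(m+1)^{-7/8}.
\end{equation}

\begin{lemma}\label{lem:outer}
For $\varphi\in L^2([0,1]^k)$, the estimator $A_m[\varphi]$ of $\EE[\varphi]$ is unbiased, and its variance is $\lesssim2^{-m}(m+1)^{-7/8}\,\EE[\varphi^2]$.
\end{lemma}

\begin{proof}
Let $\mu_l$ be the uniform probability vector on $[q_l]$, padded with zeros. Put $\mu_{-1}=0$ and $d_l=\mu_l-\mu_{l-1}$, and define
\[
\Delta_\ell=\sum_r\varphi(X_r)\prod_td_{\ell_t}(r_t).
\]
The identity $\sum_{a\le b}(-1)^a\binom ka=(-1)^b\binom{k-1}b$ shows that $A_m[\varphi]=\sum_{|\ell|\le m}\Delta_\ell$. The entries of $d_l$ sum to $\one\{l=0\}$, so this is unbiased. In terms of the ANOVA components $\varphi_T$, $T\subseteq[k]$,
\[
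\EE[\Delta_\ell\Delta_{\ell'}]=\sum_T\EE[\varphi_T^2]\prod_{t\in T}\langle d_{\ell_t},d_{\ell'_t}\rangle\prod_{t\notin T}\one\{\ell_t=\ell_t'=0\}.
\]
From $\langle\mu_l,\mu_{l'}\rangle=1/\max(q_l,q_{l'})$ we get $\|d_l\|^2\le3/q_l$, and $\langle d_l,d_{l'}\rangle=0$ for $1\le l<l'$. Thus $\EE[\Delta_\ell^2]\le3^k2^{-|\ell|}\omega_\ell\,\EE[\varphi^2]$, and distinct multi-indices with the same set of zero coordinates give orthogonal terms. There are $2^k$ such sets.

The sum of $\Delta_\ell$ over $\{0,\ldots,l\}^k$ is $Q_{(l,\ldots,l)}[\varphi]$, which tends to $\EE[\varphi]$ in $L^2$. Therefore
\[
\EE[(A_m[\varphi]-\EE[\varphi])^2]\le6^k\,\EE[\varphi^2]\sum_{|\ell|>m}2^{-|\ell|}\omega_\ell,
\]
and \eqref{eq:omega} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Each $\psi_j$ is 6-Lipschitz, and $\sum_{j=0}^J\psi_j(y)^2/h_j^2\lesssim1$ for $\|y\|\le1$. Let $\mathcal Y$ be a Poisson process on $\RR^D$ with finite intensity $\mu$, where $\int y\,d\mu=a$ and $\int\|y\|^2d\mu\le\delta^2\le h_j^2/4$. Then
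\[
\EE[U_j(\mathcal Y)]=\psi_j(a),\qquad
\EE[U_j(\mathcal Y)^2]\le7\psi_j(a)^2+30\,\delta^4/h_j^2+9\cdot\one\{j=J\}.
\]
\end{lemma}

\begin{proof}
Parseval's identity for the Hermite expansion of $\nabla\Phi(y+hZ)$ reads
\[
\sum_{m\ge0}\frac{h^{2m}}{m!}\|\nabla^{m+1}\Phi_h(y)\|^2=\EE\|\nabla\Phi(y+hZ)\|^2=1.
\]
Consequently
\begin{equation}\label{eq:der}
\|\nabla^m\psi_j\|\le6\sqrt{(m-1)!}\;h_j^{1-m}\qquad(m\ge1).
\end{equation}
The function $h\mapsto\Phi_h(y)$ is even, convex and $\sqrt{|D|}$-Lipschitz. So the slopes $s_j=(\Phi_{2h_j}(y)-\Phi_{h_j}(y))/h_j$ are non-decreasing in $j$ and lie in $[0,\sqrt{|D|}]$. For $j<J$ we have $\psi_j(y)=2h_j(s_{j+1}-s_j)\ge0$, whence $\sum_{j<J}\psi_j^2/h_j^2\le4|D|$. The term $j=J$ is bounded by \eqref{eq:tel}.

By the Mecke formula (Last and Penrose, 2017, Chapter 4), the sum of an integrable symmetric function over the $m$-element subsets of $\mathcal Y$ has expectation $1/m!$ times its integral against $\mu^m$. Expanding the product that defines $U_j$ therefore gives
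\[
\EE[U_j]=e^{a\cdot\nabla}\psi_j(0)=\psi_j(a).
\]
Likewise, $U_j^2$ is obtained by applying $\prod_Y(1+Y\cdot\nabla+Y\cdot\nabla'+(Y\cdot\nabla)(Y\cdot\nabla'))$ to $\psi_j(y)\psi_j(y')$ at $y=y'=0$. In expectation, the factors $Y\cdot\nabla$ and $Y\cdot\nabla'$ shift both arguments to $a$, and so
\[
\EE[U_j^2]=\sum_{m\ge0}\frac1{m!}\int\big(\nabla^m\psi_j(a)[y_1,\ldots,y_m]\big)^2d\mu^m
\le\sum_{m\ge0}\frac{\delta^{2m}}{m!}\|\nabla^m\psi_j(a)\|^2 .
\]
To justify the rearrangements, put $\rho=\int\|y\|d\mu$. By \eqref{eq:der} and $(i+m)!\le2^{i+m}i!\,m!$, the terms with $i$, $i'$ and $m$ factors of the three kinds have total absolute expectation at most a constant times
\[
(\sqrt2\rho/h_j)^{i+i'}(i!\,i'!)^{-1/2}(2\delta^2/h_j^2)^m ,
\]
which is summable.

By \eqref{eq:der}, the terms with $m\ge2$ in the bound on $\EE[U_j^2]$ sum to at most $24\delta^4/h_j^2$. For $j<J$, the function $\psi_j$ is non-negative with Hessian bounded by $6/h_j$, so $\|\nabla\psi_j\|^2\le12\psi_j/h_j$. The term $m=1$ is then at most $6\psi_j(a)^2+6\delta^4/h_j^2$. For $j=J$ it is at most $36\delta^2\le9$.
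\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number $2^{m_j}$ is within a factor 2 of $\eta^{-2}h_j^2(j+1)^{-3/4}$, and every $\ell$ used on level $j$ has $|\ell|+1\ge(j+1)/k$. By \eqref{eq:Lambda} and \eqref{eq:omega},
\[
\sum_{j,\ell}N_{j,\ell}\lesssim J^{2k}\sum_j\frac{2^{m_j}(j+1)^{-7/8}}{\delta_j^2}
\lesssim\eta^{-2}J^{2k}\sum_{j\ge0}(j+1)^{-9/8}\lesssim\eta^{-2}J^{2k}.
\]

Write $\hat Z_j-\EE[\psi_j(F_u)]=e_j+e_j'+e_j''$, where $e_j=A_{m_j}[\psi_j\circ F_u]-\EE[\psi_j(F_u)]$. The terms $e_j'$ and $e_j''$ are obtained from the formula for $\hat Z_j$ by replacing $U_j$ with $U_j-\psi_j(\tilde F_{\ell,r})$ and with $\psi_j(\tilde F_{\ell,r})-\psi_j(F_u(X_r))$, respectively.

Given the lists, the $\mathcal Y_{j,\ell,r}$ are independent Poisson processes, because each run contributes to at most one $r$. The weight $W_r$ is independent of the lists and $\|f\|\le1$, so Lemma~\ref{lem:noise} applies with $a=\tilde F_{\ell,r}$ and $\delta=\delta_j$. Hence $e_j'$ is centred and
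\[
\EE[e_j'^2]\lesssim\sum_{m_j-k<|\ell|\le m_j}2^{-|\ell|}\omega_\ell\,\max_r\EE[U_j(\mathcal Y_{j,\ell,r})^2].
\]
Combining Lemmas~\ref{lem:bias}--\ref{lem:noise} with \eqref{eq:omega} gives
\[
\EE[(e_j+e_j')^2]\lesssim\frac{\eta^2}{(j+1)^{1/8}}\left(\frac{\EE[\psi_j(F_u)^2]}{h_j^2}+\frac{\beta^2}{h_j^2}+\frac1{j+1}+\one\{j=J\}\right).
\]
The variables $e_j+e_j'$ are centred and independent. By the first part of Lemma~\ref{lem:noise}, and because $\beta\lesssim\eta$, their variances sum to $\lesssim\eta^2$.

There are $\lesssim J^k$ pairs $(j,\ell)$, so $\sum_je_j''$ has $L^2$ norm $\lesssim J^k\beta\lesssim\eta$. By \eqref{eq:tel}, the smoothing bias is also $\lesssim\eta$.
\end{proof}

\begin{remark}
For unbounded payoffs with $\EE\|f\|^2\le1$, Lemma~\ref{lem:bias} still holds and $\EE\|W_rf(z)\|^2\le\Lambda_\ell$. Take $\ell=0$ and apply the antithetic estimator of Giles and Goda to the payoffs $W_rf(z)$, with the lists as the outer variable. Their Theorem~2 bounds the second moment of the correction with $2^l$ inner samples by $6|D|\Lambda_02^{-l}$. This gives all subsets of size $k$ at cost $O(\eps^{-2}L^{2k+2})$.
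\end{remark}

\section{A test case that no algorithm can treat faster}

\begin{theorem}\label{thm:lower}
For each $k\ge1$ there are $c,\eps_0>0$ with the following property. Let $|D|\ge2$, $0<\eps<\eps_0$ and $n>k$. Suppose that an algorithm performs one of the following tasks on every model:
\begin{itemize}
\item[i)] it estimates each $V(u)$, $|u|=k$, with root-mean-square error at most $\eps$;
\item[ii)] it returns a $k$-subset $\hat u$ such that $V(\hat u)\ge\max_{|u|=k}V(u)-\eps$ with probability at least $0.9$.
\end{itemize}
Then its cost is at least $c\,\eps^{-2}\min\{n,(L/\log L)^2\}^k$. If $n\ge L^4$, its cost is at least $c\,\eps^{-2}L^{2k}$.
\end{theorem}

We use the classical device of averaging over a random model. The idea, informally, is as follows.
\begin{itemize}
\item One subset has an effect of size $O(\eps)$, hidden among much stronger interactions of higher order.
\item A run that serves many subsets repeats many earlier parameter values, and so it picks up those interactions.
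\item Interactions up to order $O(L)$ can imitate the effect on every run that repeats a fraction much larger than $L^{-2}$ of its values. Each remaining run serves only a fraction $O(L^{-2k})$ of the subsets.
\end{itemize}

\subsection{The decision model}

Only the first $n_0$ parameters are active, where $k<n_0\le n$ is chosen later. Put $M=\binom{n_0}k$. Unless stated otherwise, $u$ now ranges over the $M$ subsets of $[n_0]$ of size $k$. Divide $[0,1]$ into $Q$ equal intervals, so that $\xi$ determines a uniform point $z\in[Q]^{n_0}$. Represent $z$ by the unit vector
\[
y(z)=n_0^{-1/2}\sum_{i=1}^{n_0}\mathbf e_{(i,z_i)}\in\RR^{[n_0]\times[Q]},
\]
and split $y(z)=y_u(z)+y_{-u}(z)$ according to whether $i\in u$. Let $G$ be the centred Gaussian field with covariance
\begin{equation}\label{eq:cov}
\one\{z=z'\}+\frac1M\sum_u\one\{z_u=z'_u\}\sum_{j\ge1}2^{-j}\langle y_{-u}(z),y_{-u}(z')\rangle^j .
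\end{equation}
This is a sum of products of positive semi-definite kernels. The variance of $G(z)$ is a constant $\sigma^2\in[1,2]$. The values $G(z)$ and $G(z')$ are independent if $z$ and $z'$ agree in at most $k$ coordinates.

Let $\theta(\cdot)$ be a family of standard normals, independent of each other and of $G$, and put $\tau=80\eps\le1$. The \emph{null model} has $f_2=\sgn G(z)$. The \emph{model planted at $u$} has
\[
f_2=\sgn\big(G(z)+\tau\theta(z_u)\big).
\]
All other decisions have payoff zero.

\begin{lemma}\label{lem:value}
For $Q$ large enough, each of the following has probability at least $0.99$. In the null model, $V(u')\le\eps$ for all $k$-subsets $u'$ of $[n]$. In the model planted at $u$, $V(u)\ge13\eps$ and $V(u')\le\eps$ for all other $k$-subsets $u'$ of $[n]$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\EE[\sgn(G(z)+\tau t)]$. Given $\theta$, the residuals $f_2(z)-\chi(\theta(z_u))$ are centred and bounded by 2, and they are independent at any two points that agree in at most $k$ coordinates. Their average over $z$, with at most $k$ coordinates held fixed, thus has mean square at most $4n_0/Q$. We may therefore replace $f_2$ by $\chi(\theta(z_u))$ as $Q\to\infty$.

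Since $\chi$ is odd, the law of large numbers gives $V(u')\to0$ in probability for $u'\ne u$, and
\[
V(u)\to\tfrac12\EE|\chi(\theta)|=\tfrac12\EE[\sgn\theta\,\sgn(G+\tau\theta)]=\frac1\pi\arctan\frac\tau\sigma\ge\frac\tau{4\sqrt2}>14\eps .
\]
The null model is covered by the same argument with $\tau=0$.
\end{proof}

\subsection{Information in an adaptive design}

We allow the algorithm to see the Gaussian value at $z$, rather than only its sign. Consider a deterministic algorithm that queries $N$ distinct points $z^1,\ldots,z^N$. Let $\PP_0$ and $\PP_u$ be the laws of its observations in the null and planted models.

Let $\Sigma$ be the matrix \eqref{eq:cov} at these points. Let $\Sigma_u\preceq\Sigma$ consist of the identity and the single term indexed by $u$. For $c\in[Q]^u$, the \emph{cell} $c$ is the set $\{a:z^a_u=c\}$, with size $N_c$ and indicator vector $\one_c$. The matrix $\Sigma_u$ is block diagonal with respect to the cells. Define
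\[
\lambda_{u,c}=\one_c^T\Sigma_u^{-1}\one_c=\sup_{\alpha\ne0}\frac{\langle\alpha,\one_c\rangle^2}{\alpha^T\Sigma_u\alpha}\le N_c,
\qquad I_u=\sum_c\lambda_{u,c}^2 .
\]
These quantities depend only on the query points, and they do not decrease when a point is added.

\begin{lemma}\label{lem:info}
The total variation distance between $\PP_0$ and $\PP_u$ is at most $0.1+\PP_0(\tau^4I_u>1/150)$.
\end{lemma}

\begin{proof}
Stop the algorithm just before any query that would make $\tau^4I_u>1/150$. It is enough to bound the distance by $0.1$ for the stopped algorithm, to which all quantities now refer.

Let $B$ have columns $\one_c$, and let $\Sigma=CC^T$ with $C$ lower triangular. Let $e$ be $C^{-1}$ times the vector of observations, and let $a_s^T$ be row $s$ of $\tau C^{-1}B$. The vector $a_s$ is known before observation $s$. Given the past, $e_s$ is $N(0,1)$ in the null model. Given the past and $\theta$, it is $N(a_s\cdot\theta,1)$ in the planted model. Put
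\[
b=\sum_sa_se_s,\qquad A=\sum_sa_sa_s^T=\tau^2B^T\Sigma^{-1}B\preceq\tau^2\,\mathrm{diag}(\lambda_{u,c}).
\]
Integrating $\exp(\theta\cdot b-\frac12\theta^TA\theta)$ over $\theta$ gives
\[
\frac{d\PP_u}{d\PP_0}=\det(I+A)^{-1/2}\exp\big(\tfrac12b^T(I+A)^{-1}b\big).
\]
Now $\log\det(I+A)\le\mathrm{tr}A$, $(I+A)^{-1}\succeq I-A$ and $\EE_0\|b\|^2=\EE_0[\mathrm{tr}A]$. Therefore
\[
2\,\mathrm{KL}(\PP_0\|\PP_u)\le\EE_0[b^TAb]\le\tau^2\sum_c\EE_0[\lambda_{u,c}\,b_c^2].
\]
The increments of $b_c$ are conditionally Gaussian and $A_{cc}\le\tau^2N$, so $b_c^4-6b_c^2A_{cc}+3A_{cc}^2$ is the final value of a centred $\PP_0$-martingale. Thus $\EE_0[b_c^4]\le6\EE_0[b_c^2A_{cc}]$, and Cauchy--Schwarz gives
\[
\EE_0[b_c^4]\le36\,\EE_0[A_{cc}^2]\le36\tau^4\,\EE_0[\lambda_{u,c}^2].
\]
A second use of Cauchy--Schwarz yields $\mathrm{KL}(\PP_0\|\PP_u)\le3\tau^4\EE_0[I_u]\le0.02$. Pinsker's inequality gives the claim.
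\end{proof}

\subsection{No design is informative about most subsets}

It remains to bound $I_u$ for an arbitrary set of points. Write $y^a=y(z^a)$, and let $y_c$ be the common value of $y_u$ on the cell $c$. For a polynomial $p(y)=\sum_j\langle T_j,y^{\otimes j}\rangle$ with symmetric tensors $T_j$, put $\|p\|_*=\sum_j3^j\|T_j\|$. This norm is submultiplicative.

\begin{lemma}\label{lem:dual}
Suppose that $p(y_c)\ge\frac12$ and $M\|p\|_*^2\le H$, and let $w_{u,c}=\sum_{a\in c}p(y^a)^2$. Then
\[
\lambda_{u,c}^2\le64\,w_{u,c}^2+8HN_c .
\]
\end{lemma}

\begin{proof}
Expand $p(y_c+y)=p(y_c)+\sum_{j\ge1}\langle T_j',y^{\otimes j}\rangle$. Since $\|y_c\|\le1$,
\[
\sum_{j\ge1}2^{j/2}\|T_j'\|\le\sum_j(1+\sqrt2)^j\|T_j\|\le\|p\|_* .
\]
For $\alpha$ supported on the cell, put $K_j=\sum_a\alpha_a\,y_{-u}(z^a)^{\otimes j}$. Then
\begin{align*}
p(y_c)\langle\alpha,\one_c\rangle&=\sum_a\alpha_ap(y^a)-\sum_{j\ge1}\langle T_j',K_j\rangle,\\
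\alpha^T\Sigma_u\alpha&=\|\alpha\|^2+\frac1M\sum_{j\ge1}2^{-j}\|K_j\|^2 .
\end{align*}
Cauchy--Schwarz gives $\lambda_{u,c}\le4(w_{u,c}+H)$. So either $\lambda_{u,c}\le8w_{u,c}$, or $\lambda_{u,c}\le8H$ and hence $\lambda_{u,c}^2\le8HN_c$.
\end{proof}

We build $p$ from the following polynomial. For odd $\kappa=2g+1$, let
\[
P(t)=\prod_{i=1}^g\Big(1-\frac t{\sin^2(i\pi/\kappa)}\Big),\qquad\text{so that}\qquad P(\sin^2x)=\frac{\sin\kappa x}{\kappa\sin x}.
\]
Since $\sin^2(i\pi/\kappa)\ge4i^2/\kappa^2$, we have
\begin{equation}\label{eq:P1}
tP(t)^2\le\kappa^{-2}\quad(0\le t\le1),\qquad P(t)\ge1-\tfrac12\kappa^2t\quad(0\le t\le\kappa^{-2}).
\end{equation}
The polynomial $P_v(y)=P(\langle v,y\rangle)$ has $\|P_v\|_*=P(-3\|v\|)$. Bounding each factor, and using Euler's product for $\sinh$ in the second case, gives
\begin{equation}\label{eq:P2}
\|P_v\|_*\le(1+\kappa^2\|v\|)^{g},\qquad \|P_v\|_*\le e^{3\kappa}\quad\text{if }\|v\|\le1 .
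\end{equation}
Let $\mathcal P$ be the convex hull of the $P_v$ for which $v$ has non-negative entries and $\|v\|\le1$.

\begin{lemma}\label{lem:balance}
For any weights $w_a\ge0$ there is $p\in\mathcal P$ such that
\[
\Big\|\sum_aw_a\,p(y^a)^2\,y^a\Big\|\le\kappa^{-2}\sum_aw_a .
\]
\end{lemma}

\begin{proof}
The vectors $(p(y^a))_a$ with $p\in\mathcal P$ form a compact convex set. Choose $p$ to minimise the norm of $\gamma=\sum_aw_ap(y^a)^2y^a$. We may assume $\gamma\neq0$. Put $v=\gamma/\|\gamma\|$ and $t_a=\langle v,y^a\rangle\in[0,1]$. Then $P_v\in\mathcal P$, and the derivative of $\|\gamma\|$ in the direction $P_v-p$ is non-negative. Hence
\[
\|\gamma\|=\sum_aw_at_ap(y^a)^2\le\sum_aw_at_ap(y^a)P(t_a)\le\|\gamma\|^{1/2}\Big(\sum_aw_at_aP(t_a)^2\Big)^{1/2}.
\]
Now apply \eqref{eq:P1}.
\end{proof}

\begin{lemma}\label{lem:most}
There is $c_0=c_0(k)>0$ such that the following holds for small $\eps$. Suppose that either
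\begin{itemize}
\item[a)] $n\ge L^4$ and $N\le c_0\eps^{-2}L^{2k}$, or
\item[b)] $n>k$ and $N\le c_0\eps^{-2}\min\{n,(L/\log L)^2\}^k$.
\end{itemize}
Then $n_0$ can be chosen so that, for every $Q$ and any $N$ distinct points, $\tau^4I_u\le1/150$ for at least nine tenths of the subsets $u$.
\end{lemma}

\begin{proof}
All implied constants in this proof depend only on $k$.

a) Let $\kappa$ be the largest odd integer not exceeding $L/(6k)$, and put $n_0=k^3\kappa^4\le L^4$. We attach weights $w^s_a$ to every sequence $s$ of at most $k$ pairs $(i,x)\in[n_0]\times[Q]$. The empty sequence has all weights equal to 1. Given $w^s$, take $p^s$ from Lemma~\ref{lem:balance} and set
\[
w_a^{s,(i,x)}=w_a^s\;p^s(y^a)^2\;\one\{z^a_i=x\}.
\]
With $w(s)=\sum_aw_a^s$, the conclusion of that lemma reads
\[
\sum_{i,x}w(s,(i,x))^2\le n_0\,\kappa^{-4}\,w(s)^2 .
\]
So the sum of $w(s)^2$ over sequences of length $k$ is at most $n_0^k\kappa^{-4k}N^2$.

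Each pair $(u,c)$ determines such a sequence $s$, by listing the coordinates in increasing order. Let $p$ be the product of the $k$ polynomials attached to its proper prefixes, so that $w_{u,c}=w(s)$. As $\|y_c\|=\sqrt{k/n_0}=1/(k\kappa^2)$, the bound \eqref{eq:P1} gives $p(y_c)\ge(1-1/(2k))^k\ge\frac12$. By \eqref{eq:P2}, $M\|p\|_*^2\le Me^{6k\kappa}\le L^{4k}/\eps$. Lemma~\ref{lem:dual} and $M\ge(n_0/k)^k$ now give
\[
\frac{\tau^4}M\sum_uI_u\le\tau^4\big(64\,k^k\kappa^{-4k}N^2+8L^{4k}N/\eps\big)\lesssim c_0^2+c_0\,\eps L^{6k}.
\]
This is at most $1/1500$ for small $c_0$ and $\eps$, and Markov's inequality applies.

b) Put $n_0=\min\{n,\lfloor(c_1L/\log L)^2\rfloor\}$, where $c_1=c_1(k)>0$ is small, and let $\kappa$ be the smallest odd integer with $\kappa^2\ge n_0$. Call $(i,x)$ \emph{frequent} if $z_i^a=x$ for more than $N/L^{5k}$ of the points. Each $i$ belongs to at most $L^{5k}$ frequent pairs. Call a cell frequent if all its $k$ pairs are. Any other cell has $\lambda_{u,c}\le N_c\le N/L^{5k}$, so these cells contribute at most $N^2/L^{5k}$ to $I_u$.

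For the frequent cells of $u$, take $p=(P_v)^k$, where $v$ is the sum of $n_0^{-1/2}\mathbf e_{(i,x)}$ over frequent pairs with $i\notin u$. Then $p(y_c)=1$ and $\|v\|\le L^{5k/2}$. If $c_1$ and $\eps$ are small enough, \eqref{eq:P2} gives
\[
\|p\|_*^2\le(1+\kappa^2L^{5k/2})^{k\kappa}\le1/\eps .
\]
A point with $k+b$ frequent coordinates lies in $\binom{k+b}k$ frequent cells, counted over all $u$. In each of them $\langle v,y^a\rangle=b/n_0$. For $b\ge1$ we have $p(y^a)^2\le b^{-k}$ by \eqref{eq:P1}, and $\binom{k+b}k\le(2b)^k$. For $b=0$ there is one cell, with $p(y^a)=1$. Therefore
\[
\sum_u\ \sum_{c\text{ frequent}}w_{u,c}\le2^kN .
\]
For at least nine tenths of the subsets, the inner sum is at most $10\cdot2^kN/M$. Since $N\lesssim c_0\eps^{-2}M$ and $M\le L^{2k}$, Lemma~\ref{lem:dual} gives for these subsets
\[
\tau^4I_u\lesssim\eps^4\Big(\frac{N^2}{M^2}+\frac{MN}\eps+\frac{N^2}{L^{5k}}\Big)\lesssim c_0^2+c_0\,\eps L^{4k}.
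\]
This is at most $1/150$ for small $c_0$ and $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the largest integer allowed in the relevant case of Lemma~\ref{lem:most}, and take $n_0$ from that lemma. Take $Q\ge N$ large enough for Lemma~\ref{lem:value}. Suppose that the algorithm has cost at most $N/100$. Stopping it after $N$ runs changes its output with probability at most $0.01$. By omitting repeated queries and adding unused ones, we may assume that it queries exactly $N$ distinct grid points.

Lemma~\ref{lem:most} holds for every set of points, and $\PP_0$ does not depend on $u$. So for each fixed random seed, Lemma~\ref{lem:info} bounds the total variation distance between $\PP_0$ and $\PP_u$ by $0.2$ on average over $u$. The same bound then holds when the seed is included among the observations.

In case i), consider the event $\hat V(u)>7\eps$. By Lemma~\ref{lem:value} and Chebyshev's inequality, its probability is at most $0.02+1/36<0.05$ under $\PP_0$, and at least $0.95$ under $\PP_u$. The distance is then at least $0.9$ for every $u$, a contradiction.

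In case ii), Lemma~\ref{lem:value} gives $\PP_u(\hat u=u)\ge0.88$ for every $u$. But the average of these probabilities is at most $1/M+0.2\le0.7$, again a contradiction.
\end{proof}

\section{Conclusions}

For bounded models with independent continuous parameters, fixed $k$ and $|D|$, and $n\ge\log^4(1/\eps)$, the table of EVPPI values for all subsets of size $k$ costs $\Theta(\eps^{-2}\log^{2k}(1/\eps))$ model runs in the worst case. Sharing runs removes the dependence on $n$, each additional parameter in the subset costs two more logarithms, and adaptive sampling gains at most a constant factor. The accuracy requirement applies to each entry separately. Medians of $O(k\log n)$ repetitions make all entries accurate together with high probability.

The result is asymptotic and counts only model runs. The post-processing is substantial, and we have not tested the estimator numerically. Three questions remain open:
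\begin{itemize}
\item the exact order of the cost when $n<\log^4(1/\eps)$;
\item whether the margin condition of Giles and Goda, imposed with the same constants for all subsets, allows a cost of $O(\eps^{-2})$ independent of $n$, which our lower bound does not exclude;
\item the corresponding cost for correlated parameters, which occur in their medical test case.
\end{itemize}

\end{document}
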